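# From Independent to Dependent Bags: Provable Multiple-Instance Learning of Halfspaces up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In *multiple-instance learning*, a bag of instances is labeled positive when at least one of its instances is positive. Halfspaces have been known since 1998 to be efficiently learnable when the instances in a bag are independent, while arbitrary dependence makes the problem intractable. We locate the transition between these cases, with no assumption on the distribution of a single instance. Dependence is measured by a coefficient $\psi$ that adds up the effect of one instance on all the others. In the *weakly dependent* regime $\psi<1$, we give a polynomial-time algorithm that outputs a halfspace of arbitrarily small error and needs no margin. This regime includes high-temperature Markov random fields on any graph. In the *strongly dependent* regime, we show that for every $\delta>0$, efficient statistical query algorithms cannot beat random guessing on some bags with $\psi\le1+\delta$. For large exchangeable bags, the same sharp threshold holds for the logarithmic Dobrushin coefficient.

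## 1 Introduction

Labels are often attached to groups of objects. A molecule is active if one of its conformations binds, and an image shows a tumor if one of its patches does. Dietterich et al. (1997) formalized such tasks as multiple-instance learning (MIL). In these examples the instances of a bag are dependent, and practical methods model this dependence explicitly (Zhou et al., 2009).

The theory of efficient MIL rests on independence. Long and Tan (1998) and Auer et al. (1998) learn rectangles from bags of i.i.d. instances. Blum and Kalai (1998) observe that copying the bag label to one instance then produces one-sided label noise of a *constant* rate. Together with Blum et al. (1998), this gives a polynomial-time algorithm for halfspaces. However, once the features of one instance affect the others, the noise rate varies from point to point and the reduction no longer applies.

For arbitrary bags of $r$ instances in dimension $d$, the VC dimension is only $O(d\log r)$ (Sabato and Tishby, 2012), but computation becomes hard. Finding a consistent halfspace is NP-hard (Diochnos et al., 2012). The problem also contains that of learning intersections of $r$ halfspaces, which is cryptographically hard (Klivans and Sherstov, 2009; Tiegel, 2024). The best algorithms for such intersections take superpolynomial time (Alman et al., 2026; Patel and Vempala, 2026).

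Two works treat dependent bags through an oracle. Sabato and Tishby (2012) require a one-sided agnostic learner, and Doran and Ray (2016) require a minimizer of one-sided disagreement. No efficient distribution-free implementation of either is known for halfspaces. To our knowledge, the following question has therefore remained open:

> *How much dependence within a bag can a polynomial-time learner of halfspaces tolerate?*

Our argument has a parallel in the analysis of weak-to-strong generalization by Oh et al. (2025). They train a student on collections of patches with partly wrong labels. Its progress on a hard signal is a weighted count of clean labels minus flipped labels, and it succeeds while the weights stay balanced. We view the bag label as a weak supervisor for each instance, and a similar count appears.

### 1.1 Summary of Contributions

- We introduce a dependence coefficient $\psi$ and bound it by the logarithmic Dobrushin coefficient $\alpha$ (Proposition 2.1).
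- We give a proper polynomial-time learner for all bag distributions with $\psi$ bounded below $1$. It also recovers the instance labels (Theorem 3.2).
- We prove a superpolynomial statistical query lower bound for exchangeable bags with $\psi,\alpha\le1+\delta$, for every $\delta>0$ (Theorem 3.3).

## 2 Problem Setting

### 2.1 Data Distribution

**Definition 1.** Instances are points of $\mathbb Q^d$ of bit complexity at most $b$. The target is an affine halfspace $f$ with values in $\{0,1\}$. An instance $x$ is a *witness* if $f(x)=1$ and *negative* otherwise. The learner receives independent copies of $(X,Y)$, where
$$X=(X_1,\dots,X_r)\sim\mathcal D,\qquad Y=\max_i f(X_i),\qquad r\ge2 .$$

We write $q=\mathbb P[Y=0]$. The *bag error* of an instance classifier $\hat f$ is $\mathbb P[\max_i\hat f(X_i)\ne Y]$. The marginals of $\mathcal D$ are arbitrary and may differ across positions.

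### 2.2 Measures of Dependence

Our first measure is local. Up to normalization, it is the logarithmic version of Dobrushin's (1968) coefficient used by Dagan et al. (2019).

**Definition 2 (Influence).** Suppose the support of $\mathcal D$ is a product set. For $i\ne j$, let
$$I_{ij}=\max\ \log\frac{\mathcal D(x,y,z)\,\mathcal D(x',y',z)}{\mathcal D(x,y',z)\,\mathcal D(x',y,z)},$$
where $x,x'$ are values at position $i$, $y,y'$ are values at position $j$, and $z$ fills the other positions. Put $I_{ii}=0$ and $\alpha(\mathcal D)=\max_i\sum_jI_{ij}$.

For example, let $\mathcal D\propto\prod_ip_i(x_i)\exp\big(\sum_{\{i,j\}}\phi_{ij}(x_i,x_j)\big)$ be a Markov random field on a graph of degree $g$, with $|\phi_{ij}|\le J$. Then $\alpha\le4gJ$, whatever the $p_i$ are.

Our second measure includes indirect effects. A *tilt* of $\mathcal D$ is a distribution $\mu\propto\mathcal D\cdot\prod_ih_i(x_i)$ with $h_i\ge0$.

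**Definition 3 (Lift).** Let
$$\psi(\mathcal D)=\sup\ \sum_{i\ne k}\left(\frac{\mu(X_i=x_i\mid X_k=x_k)}{\mu(X_i=x_i)}-1\right),$$
where the supremum is over tilts $\mu$, positions $k$, and values $x_1,\dots,x_r$ of positive marginal probability under $\mu$.

This is a multiplicative relative of spectral independence (Anari et al., 2020). Both coefficients vanish for independent instances, and the first controls the second.

**Proposition 2.1.** *Let $\alpha=\alpha(\mathcal D)\le2$.*

1. *We have $\psi(\mathcal D)\le\exp\big(4\alpha/(4-\alpha)\big)-1$.*
2. *If $\mathcal D$ is exchangeable, then $\psi(\mathcal D)\le\alpha+(\alpha-1)_++C_0/\sqrt r$ for an absolute constant $C_0$.*

The proof is in Appendix A.

### 2.3 Training Scenario

The learner is given $\varepsilon,\zeta\in(0,1]$. It first estimates $q$ within $\varepsilon/8$, and outputs the constant $1$ if the estimate is below $7\varepsilon/8$. Otherwise it runs two phases.

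#### 2.3.1 Training on Copied Labels

Let $\varepsilon'\le\varepsilon$ be the inverse-polynomial accuracy fixed in Appendix B.4. Set
$$\sigma=\frac\zeta r,\qquad \Lambda=\left\lceil\frac{4(1+\log(2/\varepsilon'))}{\varepsilon'}\right\rceil,\qquad\eta=\frac{1-\sigma}{1-\sigma+\Lambda}.$$
The learner keeps sets $R_1,\dots,R_r$, initially empty, and the bag classifier $H(X)=\max_i\mathbf 1[X_i\in R_i]$. It repeats the following round.

1. Estimate $\mathbb P[H=0,Y=1]$ within $\varepsilon'/8$. Stop if the estimate is at most $5\varepsilon'/8$.
2. For each $i$, let $P_i^+$ and $P_i^-$ be the laws of $X_i$ given $\{H=0,Y=1\}$ and $\{H=0,Y=0\}$. Form examples by drawing from $P_i^+$ with label $1$ with probability $1/(1+\Lambda)$, and from $P_i^-$ with label $0$ otherwise.
3. On each of these $r$ distributions, run the Massart learner of Lemma A.1 with noise bound $\eta$ and accuracy $\sigma/(4(1+\Lambda))$. Each run gives a set $R$ of points labeled $1$. A run that fails or exceeds its time bound gives $R=\emptyset$.
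4. Estimate each *score* $P_i^+(R)-\Lambda P_i^-(R)$ within $\sigma/8$. Add the set with the best estimate to its $R_i$.

#### 2.3.2 Training the Final Halfspace

The learner draws fresh bags, takes one uniformly random position $i$ from each, and labels $X_i$ by $\mathbf 1[X_i\in R_i]$. It fits a halfspace $\hat f$ to these labels by linear programming.

## 3 Provable Learning from Dependent Bags

**Condition 3.1.** $\psi(\mathcal D)\le1-\zeta$.

By Proposition 2.1, each of the following implies Condition 3.1.

- (C1) $\alpha(\mathcal D)\le0.58$ and $\zeta=0.02$.
- (C2) $\mathcal D$ is exchangeable, $\alpha(\mathcal D)\le1-2\zeta$, and $r\ge(C_0/\zeta)^2$.

(C1) permits interactions of constant strength between neighbors on a chain or a grid. The learner does not need to know the graph or the potentials.

### 3.1 Weakly Dependent Regime

**Theorem 3.2 (Efficient Learning).** *Under Condition 3.1, the learner runs in time $\mathrm{poly}(d,b,r,1/\varepsilon,1/\zeta)$. With probability at least $0.9$, it outputs a halfspace $\hat f$ such that:*

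1. *The bag error of $\hat f$ is at most $\varepsilon$.*
2. *If $q\ge\varepsilon$, then $\sum_i\mathbb P[\hat f(X_i)\ne f(X_i)]\le\varepsilon$.*

Appendix B contains the proof. The permitted dependence does not shrink with $\varepsilon$, $d$ or $r$. The i.i.d. setting of Blum and Kalai (1998) has $\psi=0$.

### 3.2 Strongly Dependent Regime

A statistical query (SQ) learner (Kearns, 1998) adaptively chooses functions of $(X,Y)$ with values in $[-1,1]$. It receives their expectations up to an additive tolerance and may output any bag classifier.

**Theorem 3.3 (Hardness).** *For all $\delta\in(0,1]$ and $C\ge1$ there is $c>0$ such that the following holds for infinitely many $d$, with $r=\lceil(\log d)^{20}\rceil$. There is a finite family $(\mathcal D_z,f_z)$ with instances in $\{-1,0,1\}^d$ such that:*

1. *Each $\mathcal D_z$ is exchangeable, with $\alpha(\mathcal D_z)\le1+\delta$ and $\psi(\mathcal D_z)\le1+\delta$.*
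2. *Each $f_z$ has normalized margin at least $c/\sqrt d$.*
3. *Consider any SQ learner making at most $\exp(d^c)$ queries of tolerance $d^{-C}$. For uniformly random $z$ and suitable valid answers, its classifier has error at least $1/2-o(1)$ with probability $1-o(1)$.*

Appendix C contains the proof. Since the VC dimension is $O(d\log r)$, the obstacle is computational.

The two theorems also meet within the SQ model. With an inverse-polynomial margin, Step 3 may use the SQ Massart learner of Chandrasekaran et al. (2024). Every expectation needed in Section 2.3.1 is conditional on an event of probability at least $\varepsilon'/2$. That phase is therefore an efficient SQ learner under Condition 3.1.

## 4 Key Theoretical Insights

Copy the label of a positive bag to its $i$-th instance. The label is clean if the instance is a witness and flipped otherwise. When $r$ is large, almost all of these labels may be flipped. Let $\theta$ be the largest value of $P_i^+(x)/P_i^-(x)$ over negative $x$. Then
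$$1-\theta=\underbrace{P_i^+(f=1)}_{\text{clean mass}}-\underbrace{\sum_{x:f(x)=0}\big(\theta P_i^-(x)-P_i^+(x)\big)}_{\text{imbalance of the flipped mass}} .$$
This is our counterpart of the count in Oh et al. (2025). Flipped labels that are spread in proportion to $P_i^-$ cost nothing, because negative bags cancel them. If the *surplus* $1-\theta$ is positive, a Massart learner turns it into a region that negative bags almost never meet.

The threshold comes from summing over positions. A witness contributes one unit of clean mass at its own position. It also distorts the other positions, by at most $\psi$ units in total. If $\psi<1$, some position has a surplus.

One round may find only the easy witnesses, and their imbalance can hide rarer ones. We therefore discard the bags already explained. Discarding is a tilt, so the count applies again to what remains. Building a bag classifier from one-sided pieces also appears in Sabato and Tishby (2012), where an oracle supplies the pieces.

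For hardness, we make the imbalance cancel the clean mass. Following Daniely (2016), we use a low-degree threshold function that agrees with a parity except in the tails. A positive bag draws instances of even parity until it has enough witnesses, and then draws only negatives. The stopping rule hides the witnesses from low-order statistics and costs just over one unit of dependence. The construction also draws on moment matching for Massart noise (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022) and on planted constraint satisfaction (Feldman et al., 2015).

**Practical Insights.** The analysis suggests weighting negative bags heavily, accepting only high-precision detections, and retraining on the positive bags that remain unexplained.

## 5 Conclusion

Halfspaces are learnable in polynomial time from dependent bags whenever the lift coefficient is bounded below $1$. For statistical query algorithms, no larger constant suffices.

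**Limitation and Future Work.** Our lower bound is for SQ learners, and we have no reduction from a cryptographic assumption. It concerns the worst distribution with a given coefficient, so particular strongly dependent models may still be easy. The case $\psi=1$ is open. In terms of $\alpha$, the threshold is sharp for large exchangeable bags, while for general bags we only place it between $0.58$ and $1$.

## A Proof Preliminaries

### A.1 Cited Results

**Lemma A.1** (Diakonikolas et al., 2019, 2021). *Suppose each example $x\in\mathbb Q^d$ has bit complexity at most $b$, and its label differs from a fixed halfspace with probability at most $\eta<1/2$. Given $\eta$ and $\xi$, an algorithm running in time $\mathrm{poly}(d,b,1/\xi)$ outputs, with high probability, an efficiently evaluable classifier whose error against the noisy labels is at most $\eta+\xi$.*

Repetition and validation make the failure probability exponentially small. We also use three standard facts.

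- **VC bound** (Blumer et al., 1989). With probability $0.99$, every halfspace consistent with $O((d/\xi)\log(2/\xi))$ clean examples has error at most $\xi$.
- **Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $g$ of degree $k$ in independent uniform signs satisfies $\|g\|_p\le p^{k/2}\|g\|_2$ for $p\ge2$.
- **Chebyshev growth.** If a complex polynomial of degree $K$ has modulus at most $1$ on $[-t_0,t_0]$, its modulus at a real $t$ with $|t|\ge t_0$ is at most $(2|t|/t_0)^K$.

### A.2 Influences of Marginals

The *oscillation* of a function is its maximum minus its minimum. Functions of oscillations $a$ and $a'$ have covariance at most $aa'/4$. Hence two distributions whose log-ratio has oscillation $a$ are within total variation $a/4$: along their exponential interpolation, the derivative of the probability of an event is such a covariance.

**Lemma A.2.** *Let $\alpha<4$ and $M=\sum_{l\ge1}4^{1-l}I^l$. In every marginal of every tilt of $\mathcal D$, the influence between positions $i$ and $k$ is at most $M_{ik}$. Moreover,*
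$$\sum_iM_{ik}\le\frac{\alpha}{1-\alpha/4},\qquad M_{ik}\le\frac{\max_{j,j'}I_{jj'}}{1-\alpha/4}.$$

*Proof.* Tilting does not increase influences, because the factors $h_i$ cancel.

Now sum out one position $j$. Fix two values at $i$, two values at $k$, and all other retained positions. This gives four log-probabilities, each a function of the value $y$ at position $j$. Let $\phi_{s,t}(y)$ be their bilinear interpolation on $[0,1]^2$. Then
$$\partial_s\partial_t\log\sum_ye^{\phi_{s,t}(y)}=\mathbb E[\partial_s\partial_t\phi]+\mathrm{Cov}(\partial_s\phi,\partial_t\phi)\le I_{ik}+\tfrac14I_{ij}I_{jk},$$
where $y$ has law proportional to $e^{\phi_{s,t}}$. Integrating over the square bounds the new influence by the right side.

Give a walk of length $l$ the weight $4^{1-l}$ times the product of its influences. By induction, after a set of positions is summed out, the influence is at most the total weight of walks from $i$ to $k$ with interior in that set. Indeed, the new term counts the walks that visit $j$ exactly once. This total is at most $M_{ik}$. The bounds on $M$ follow by summing geometric series. ∎

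### A.3 Proof of Proposition 2.1

Fix a tilt $\mu$, a position $k$, and values $x_1,\dots,x_r$. Let $u_i$ be the $i$-th summand in Definition 3.

**Part 1.** By Lemma A.2, the marginal on positions $(i,k)$ satisfies
$$\mu(x_i,x_k)\mu(x',y')\le e^{M_{ik}}\mu(x_i,y')\mu(x',x_k).$$
Summing over $x',y'$ gives $u_i\le e^{M_{ik}}-1$. Thus $\sum_{i\ne k}u_i\le\exp(\sum_iM_{ik})-1$, as required.

**Part 2.** By exchangeability, $I_{ij}=\beta:=\alpha/(r-1)$ for all $i\ne j$. Run a Markov chain on pairs $(X,X')$ with $X_k=x_k$. It picks a uniform position $i$ and updates as follows.

- If $i\ne k$, it resamples $X_i$ and $X_i'$ from $\mu(\cdot\mid X_{-i})$ and $\mu(\cdot\mid X'_{-i})$, coupled maximally.
- If $i=k$, it resamples only $X'_k$.

Take a stationary law of this chain. Each component is an irreducible heat-bath chain, so $X\sim\mu(\cdot\mid X_k=x_k)$ and $X'\sim\mu$.

Let $\Delta$ count the disagreements outside position $k$, and let $N=1+\Delta$. For $i\ne k$, let $\rho_i^-\le1\le\rho_i^+$ be the extreme values of $\mu(\cdot\mid X_{-i})/\mu(\cdot\mid X'_{-i})$. Let $T_i$ be the total variation distance between these two laws. Then
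$$\rho_i^+/\rho_i^-\le e^{\beta N},\qquad T_i\le\min\{1-\rho_i^-,\ \beta N/4\}.$$

Stationarity gives $\mathbb P[X_i\ne X_i']=\mathbb ET_i$. Hence $\mathbb E\Delta\le\frac12\mathbb EN$, so $\mathbb E\Delta\le1$. Stationarity of $\Delta^2$ gives
$$0\le\mathbb E\Big[\Delta(1-2\Delta)+\tfrac\alpha4(1+\Delta)(2\Delta+1)\Big]\le\mathbb E\big[-\Delta^2+\tfrac52\Delta+\tfrac12\big].$$
Therefore $\mathbb E\Delta^2\le3$ and $\mathbb EN^2\le6$.

Put $w_i=\mu(x_i\mid X'_{-i})/\mu(X_i=x_i)$. It has mean $1$ and is at most $e^\alpha$. Reveal $X'_{-i}$ one coordinate at a time. By Lemma A.2, each step changes the conditional mean of $w_i$ by a factor of at most $e^{2\beta}$. The martingale increments are thus $O(1/r)$, and $\mathrm{Var}(w_i)=O(1/r)$.

Since $u_i\le\mathbb E[w_i(\rho_i^+-1)]$, we obtain
$$u_i+\mathbb ET_i\le\mathbb E[\rho_i^+-\rho_i^-]+\mathbb E\big[|w_i-1|(\rho_i^+-1)\big]\le\beta\,\mathbb EN+O(r^{-3/2}).$$
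The last step uses Cauchy–Schwarz and $\rho_i^+-\rho_i^-\le e^{\beta N}-1=\beta N+O(\beta^2N^2)$, which holds because $\beta N\le4$. Summing over $i\neq k$,
$$\sum_{i\ne k}u_i\le\alpha+(\alpha-1)\mathbb E\Delta+O(r^{-1/2}).$$
The claim follows from $0\le\mathbb E\Delta\le1$. ∎

## B Proof of Theorem 3.2

We assume throughout that all estimates meet their stated accuracy and that all calls satisfying the hypothesis of Lemma A.1 succeed. There are polynomially many of them, so this has probability $0.99$ at polynomial cost. If the learner outputs the constant $1$, then $q<\varepsilon$ and the theorem holds. Otherwise $q\ge3\varepsilon/4$.

### B.1 Surplus of Clean Labels

**Lemma B.1.** *Let $\mu$ be a tilt with $p=\mu(Y=1)\in(0,1)$. Let $P_i^+$ and $P_i^-$ be the laws of $X_i$ under $\mu$ given $Y=1$ and $Y=0$. Then for some position $i$,*
$$P_i^+(x)\le(1-\sigma)P_i^-(x)\quad\text{for every negative }x .$$

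*Proof.* Let $L$ be the number of witnesses in the bag. For $s\in(0,1]$, put $Z(s)=\mathbb E_\mu s^L$ and $\mu_s=\mu\, s^L/Z(s)$. Each $\mu_s$ is a tilt. As $s\to0$, we have $Z(s)\to1-p$ and $\mu_s\to\mu(\cdot\mid Y=0)$.

Choose a negative $x_i$ in the support of each marginal of $\mu$, and let $a_k=\mu_s(f(X_k)=1)$. Differentiation and Bayes' rule give
$$
\begin{aligned}
s\frac{d}{ds}\sum_i\log\mu_s(X_i=x_i)&=\sum_i\big(\mathbb E_{\mu_s}[L\mid X_i=x_i]-\mathbb E_{\mu_s}L\big)\\
&=\sum_{k:a_k>0}a_k\Bigg[-1+\sum_{i\ne k}\bigg(\frac{\mu_s(X_i=x_i\mid f(X_k)=1)}{\mu_s(X_i=x_i)}-1\bigg)\Bigg].
\end{aligned}
$$
The term $-1$ comes from $i=k$, since $x_k$ is negative. The inner sum is an average of sums from Definition 3, so it is at most $1-\zeta$. The right side is therefore at most $-\zeta\sum_ka_k=-\zeta\, s\frac d{ds}\log Z(s)$. Integrating,
$$\prod_i\mu(X_i=x_i)\le(1-p)^\zeta\prod_iP_i^-(x_i).$$

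In particular, every $P_i^-(x_i)$ is positive. Now choose each $x_i$ to maximize $\mu(X_i=x_i)/P_i^-(x_i)$. For some $i$, this maximum is at most $(1-p)^{\zeta/r}\le1-p\sigma$. Substituting $\mu(X_i=x)=pP_i^+(x)+(1-p)P_i^-(x)$ proves the lemma. ∎

### B.2 Progress in One Round

**Lemma B.2.** *If $\{H=0,Y=1\}$ and $\{H=0,Y=0\}$ both have positive probability, the set chosen in Step 4 has score at least $\sigma/4$.*

*Proof.* The law $\mathcal D(\cdot\mid H=0)$ is a tilt. Take the position $i$ given by Lemma B.1, and consider its examples in Step 2. A witness always receives label $1$. A negative $x$ receives label $1$ with probability
$$\frac{P_i^+(x)}{P_i^+(x)+\Lambda P_i^-(x)}\le\eta\le\frac14 .$$
By Lemma A.1, the returned set $R$ satisfies
$$1-P_i^+(R)+\Lambda P_i^-(R)\le(1+\Lambda)\eta+\frac\sigma4=1-(1-\eta)\sigma+\frac\sigma4 .$$
Its score is thus at least $\sigma/2$. Selecting by estimated score loses at most $\sigma/4$. ∎

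### B.3 Convergence of the Bag Error

Let $e_t=\mathbb P[H=0,Y=1]$ at the start of round $t$. Let $a_t$ and $b_t$ be the $P_i^+$-mass and $P_i^-$-mass of the chosen set. We show by induction that $\mathbb P[H=1,Y=0]\le\varepsilon'/4$ after every round.

Suppose this holds before round $t$, and the round passes Step 1. Then $e_t\ge\varepsilon'/2$ and $\mathbb P[H=0,Y=0]\ge q-\varepsilon'/4\ge\varepsilon'/2$. Both conditional laws can therefore be sampled efficiently by rejection. Lemma B.2 gives
$$a_t\ge\sigma/4,\qquad b_t\le a_t/\Lambda,\qquad e_{t+1}=e_t(1-a_t).$$
Since $e_t\le\exp(-\sum_{t'<t}a_{t'})$, we have $\sum_{t'\le t}a_{t'}\le1+\log(2/\varepsilon')$. Consequently, after round $t$,
$$\mathbb P[H=1,Y=0]\le\sum_{t'\le t}b_{t'}\le\varepsilon'/4,$$
which completes the induction.

The same bound on $\sum a_{t'}$ limits the number of rounds to $O(\sigma^{-1}\log(2/\varepsilon'))$. At termination $e_t\le3\varepsilon'/4$, so $\mathbb P[H\ne Y]\le\varepsilon'$.

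### B.4 Test Error

Let $E_i$ be the event that all instances outside position $i$ are negative. On $E_i$, the bag label equals $f(X_i)$. The next lemma shows that such bags cover every instance.

**Lemma B.3.** *For all $i$ and $x$, we have $\mathbb P[X_i=x]\le q^{-2}\,\mathbb P[X_i=x,E_i]$.*

*Proof.* Each ratio in Definition 3 is at most $1+\psi\le2$, because the other summands can be chosen nonnegative. Let $L'$ count the witnesses outside position $i$. Put $Z(s)=\mathbb Es^{L'}$ and $\mu_s=\mathcal D\,s^{L'}/Z(s)$. For $x$ of positive probability,
$$s\frac d{ds}\log\mu_s(X_i=x)=\mathbb E_{\mu_s}[L'\mid X_i=x]-\mathbb E_{\mu_s}L'\le\mathbb E_{\mu_s}L'=s\frac d{ds}\log Z(s).$$
Integration gives $\mathbb P[X_i=x]\le\mathbb P[X_i=x\mid E_i]/\mathbb P[E_i]$. Finally, $\mathbb P[E_i]\ge q$. ∎

By Lemma B.3, $\mathbb P[X_i\in R_i,f(X_i)=0]\le q^{-2}\varepsilon'$.

Next suppose $X_i$ is a witness outside $R_i$ and $E_i$ holds. Then either $H\ne Y$, or some negative $X_j$ lies in $R_j$. A second use of Lemma B.3 gives
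$$\mathbb P[X_i\notin R_i,f(X_i)=1]\le q^{-2}\big(\varepsilon'+(r-1)q^{-2}\varepsilon'\big).$$
Each label in Section 2.3.2 is thus wrong with probability at most $2rq^{-4}\varepsilon'$.

Use $n_0=O((dr/\varepsilon)\log(2r/\varepsilon))$ examples there, and set $\varepsilon'=(3\varepsilon/4)^4/(200rn_0)$. With probability $0.99$, all their labels are correct. By the VC bound, $\hat f$ then has error at most $\varepsilon/r$ under the average marginal, except with probability $0.01$. This proves the second statement, and the first follows by a union bound over positions. ∎

## C Proof of Theorem 3.3

Fix $\kappa\in[1/2,1)$ and $\tau_0\in(0,1/8]$ with $\kappa^{-2}/(1-2\tau_0)\le1+\delta/4$. We first choose a large constant $k$, and then let the dimension grow.

### C.1 Two Densities with Matching Moments

For $u\in\{\pm1\}^k$, let $h(u)$ be the number of entries equal to $-1$, and put $\chi=(-1)^h$. Call $u$ *inside* if $|h-k/2|\le k^{0.6}$, and *outside* otherwise. Partition the cube into three types:
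$$\mathsf W=\{h\text{ even, inside}\},\qquad\mathsf T=\{h\text{ even, outside}\},\qquad\mathsf O=\{h\text{ odd}\}.$$
Densities are taken with respect to the uniform law. Let $K=\lfloor k^{3/4}\rfloor$. Write $\phi\equiv\phi'$ if $\phi-\phi'$ is orthogonal to all polynomials of degree at most $K$.

The density $U=1+\chi$ satisfies $U\equiv1$. It gives mass $\tau>0$ to $\mathsf T$ and mass $1-\tau$ to $\mathsf W$, where $\tau\to0$ as $k\to\infty$.

**Lemma C.1.** *For large $k$, there is a density $S\equiv1$ with $S=0$ on $\mathsf W$, $S=\kappa U$ on $\mathsf T$, and $S>0$ on $\mathsf O$.*

*Proof.* Let $g$ have degree at most $K$. Define
$$\gamma_j=\mathbb E[g\mathbf 1_{h=j}],\qquad\Gamma(\theta)=\sum_j\gamma_je^{\mathrm i\theta(k-2j)},\qquad A=\sup_\theta|\Gamma(\theta)| .$$
Expanding $g$ in monomials gives $\Gamma(\theta)=\cos^k\theta\cdot Q(\tan\theta)$ with $\deg Q\le K$. On $[-k^{-1/2},k^{-1/2}]$ we have $|Q|\le A\sqrt e$. Put $\theta_1=k^{-1/10}$. For $\theta_1\le|\theta|\le\pi/2$ and large $k$, Chebyshev growth yields
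$$|\Gamma(\theta)|\le A\sqrt e\,(2\sqrt k)^Ke^{-(k-K)\theta_1^2/2}\le Ak^{-2}.\tag{1}$$

The function $|\Gamma|$ has period $\pi$, and
$$\Gamma(\theta)-\mathrm i^{-k}\Gamma(\theta+\pi/2)=2\sum_{j\text{ odd}}\gamma_je^{\mathrm i\theta(k-2j)}.$$
Applying this for $|\theta|\le\theta_1$ and using (1), we get $A\le2\mathbb E[|g|\mathbf 1_{\mathsf O}]+Ak^{-2}$. So $A\le3\mathbb E[|g|\mathbf 1_{\mathsf O}]$.

By Fourier inversion and the bound on a geometric sum,
$$\big|\mathbb E[g\chi\mathbf 1_{\rm inside}]\big|\le\frac1\pi\int_{-\pi/2}^{\pi/2}|\Gamma(\theta)|\min\Big\{k+1,\frac1{\cos\theta}\Big\}d\theta=O(\theta_1)\,\mathbb E[|g|\mathbf 1_{\mathsf O}].$$
By the Hahn–Banach theorem, there is a function $\phi$ supported on $\mathsf O$ with $\|\phi\|_\infty=O(\theta_1)$ and $\phi\equiv\chi\mathbf 1_{\rm inside}$. Set
$$S=2\kappa\mathbf 1_{\mathsf T}+2(1-\kappa\mathbf 1_{\rm outside})\mathbf 1_{\mathsf O}+2\kappa\phi .$$
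Then $S=1+(2\kappa-1)\chi+2\kappa(\phi-\chi\mathbf 1_{\rm inside})\equiv1$, so $S$ has mean $1$. For large $k$ we have $0<S\le4$ on $\mathsf O$. ∎

Let $\mathcal S$ be the set of values of $\sum_au_a$ on $\mathsf W$, and define
$$P(s)=-\prod_{s_0\in\mathcal S}\big((s-s_0)^2-1\big).$$
Then $P(\sum_au_a)$ is at least $1$ on $\mathsf W$ and at most $-1$ elsewhere. Its degree is $\ell=O(k^{0.6})$. Fix $k$ so large that Lemma C.1 holds, $\tau\le\tau_0$, and $K\ge5C\ell$.

**Instances.** The secret is $z\in\{\pm1\}^{k\times n}$. Given a hidden vector $u$, draw independent uniform indices $j_1,\dots,j_k\in[n]$ and form
$$v=\sum_{a=1}^ku_az_{a,j_a}\mathbf e_{a,j_a},\qquad x=(1,v)^{\otimes\ell},\qquad d=(kn+1)^\ell .$$
Since $\langle z,v\rangle=\sum_au_a$, the value $P(\sum_au_a)$ is a linear function of $x$ with bounded coefficients. This defines $f_z$, whose witnesses are exactly the instances of type $\mathsf W$. The norm of $x$ is constant, so the margin is $\Omega(d^{-1/2})$. If $u$ is uniform, the law of $x$ does not depend on $z$.

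### C.2 The Bag Distribution

We first define an auxiliary process $\mathcal P_l$. Visit the $r$ positions in random order. Draw hidden vectors from $U$ until $l$ witnesses have appeared, and from $S$ afterwards. Thus $\mathcal P_0$ draws only from $S$.

Consider a configuration of types with $l\ge1$ witnesses and $m$ entries of type $\mathsf T$. Generate the order by independent uniform times in $[0,1]$, and condition on the time $t$ of the last witness. The probability of the configuration under $\mathcal P_l$ is
$$l\,(1-\tau)^l(\kappa\tau)^m(1-\kappa\tau)^{r-l-m}B(l,m),\tag{2}$$
where, substituting $t=y/(1+y)$,
$$B(l,m)=\int_0^1t^{l-1}\Big(1-t+\frac t\kappa\Big)^m(1-t)^{r-l-m}dt=\int_0^\infty\frac{y^{l-1}(1+y/\kappa)^m}{(1+y)^{r+1}}dy .$$
Given the types, the hidden vectors are independent, with laws $U(\cdot\mid\mathsf W)$, $U(\cdot\mid\mathsf T)=S(\cdot\mid\mathsf T)$ and $S(\cdot\mid\mathsf O)$.

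Influences are maxima over all configurations, so we must modify this process on rare ones. Put $\bar m=\lfloor\kappa\tau r\rfloor$. Call $(l,m)$ *typical* if $l\le r^{0.1}$ and $|m-\bar m|\le r^{0.6}$. Let $F$ satisfy $F'(s)=-\log(r-\min\{s,2\tau r\})$, and define
$$G(l,m)=F(m/\kappa+l)-F(m/\kappa).$$
For typical $(l,m)$ with $l\ge1$, let
$$e(l,m)=\log\frac{B(l,m)}{B(l,\bar m)}-G(l,m)+G(l,\bar m),$$
and let $e=0$ otherwise.

We define $\mathcal D_z$ by giving each configuration of types a probability proportional to
$$\big((1-\tau)\log2\big)^l(\kappa\tau)^m(1-\kappa\tau)^{r-l-m}\exp\big(G(l,m)+e(l,m)\big).\tag{3}$$
Given the types, hidden vectors and instances are generated independently as above. This law is exchangeable and has product support.

**Lemma C.2.** $\max|e|=O(r^{-1.2})$.

*Proof.* Fix a typical $(l,m)$ with $l\ge1$. Let $y$ have density proportional to the second integrand for $B(l,m)$. Then $B(l,m+1)/B(l,m)=1+\mathbb Ey/\kappa$.

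Put $\omega(y)=(1+y)/(1+y/\kappa)$, which lies in $[1-y,1]$. For $j\in\{0,1\}$, the derivative of $y^{l+j}(1+y)^{-r}(1+y/\kappa)^m$ integrates to zero over $(0,\infty)$. Hence
$$(l+j)\,\mathbb Ey^j=\mathbb E\Big[y^{j+1}\Big(r-l-j-\frac m\kappa\omega(y)\Big)\Big].$$
The inner factor is at least $r/2$ for large $r$. So $\mathbb Ey\le2l/r$ and $\mathbb Ey^2\le8l^2/r^2$. The case $j=0$ now gives $l=(r-m/\kappa)\mathbb Ey+O(l^2/r)$, and therefore
$$\log\frac{B(l,m+1)}{B(l,m)}=\frac{l}{\kappa r-m}+O\Big(\frac{l^2}{r^2}\Big).$$

The difference $G(l,m+1)-G(l,m)$ has the same expansion, because $F''(s)=1/(r-s)$ in the typical range. Thus $e(l,\cdot)$ vanishes at $\bar m$ and changes by $O(r^{-1.8})$ in each of at most $r^{0.6}$ steps. ∎

**Lemma C.3.** *There is a distribution $\pi$, independent of $z$ and with $\pi(0)\to1/2$, such that the law of $(X,Y)$ under $\mathcal D_z$ is within total variation $e^{-\Omega(r^{0.1})}$ of the following law: draw $l\sim\pi$, generate $X$ by $\mathcal P_l$, and set $Y=\mathbf 1[l\ge1]$.*

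*Proof.* In (3), the configurations with $l=0$ have total weight $1$. In general $e^{G+e}\le2(3r/4)^{-l}$. The configurations with $l$ witnesses and $m$ in a set $\mathcal M$ therefore have total weight at most
$$\frac2{l!}\,\mathbb P[\mathrm{Bin}(r-l,\kappa\tau)\in\mathcal M].$$
By Hoeffding's inequality, atypical configurations have probability $e^{-\Omega(r^{0.1})}$.

For fixed $l$ and typical $m$, we have $G+e=-l\log((1-\tau)r)+o(1)$. The total weight for $l$ witnesses thus tends to $(\log2)^l/l!$. Dominated convergence gives $\mathbb P[Y=0]\to1/2$.

For $l\le r^{0.1}$, the process $\mathcal P_l$ stops within $\sqrt r$ draws except with probability $e^{-\Omega(\sqrt r)}$. It then has typical $m$ except with probability $e^{-\Omega(r^{0.2})}$. On typical configurations with exactly $l$ witnesses, its probabilities are proportional to (3). For $l\ge1$ this follows from (2) and the definition of $e$, and for $l=0$ it is immediate. Take $\pi$ to be the law of $l$ under (3), conditioned on typicality. ∎

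### C.3 Dependence

Given $z$, each instance determines its type. The probability of a bag is $e^{G+e}$ times a product of single-position factors. So $I_{ij}$ is the largest mixed second difference of $G+e$ when the types at positions $i$ and $j$ change.

Order the types as $\mathsf O<\mathsf W<\mathsf T$. Their contributions to $m/\kappa+l$ are $(0,1,1/\kappa)$, and their contributions to $m/\kappa$ are $(0,0,1/\kappa)$. Both sequences are nondecreasing, and $0\le F''\le1/((1-2\tau)r)$.

The mixed differences of $F(m/\kappa+l)$ and $F(m/\kappa)$ therefore never have opposite signs. Each has size at most $\kappa^{-2}/((1-2\tau)r)$, so their difference obeys the same bound. With Lemma C.2,
$$I_{ij}\le\frac{1+\delta/4}r+O(r^{-1.2}).$$
For large $d$ this gives $\alpha\le1+\delta/3$. Proposition 2.1 then gives $\psi\le1+2\delta/3+o(1)\le1+\delta$.

### C.4 Test Error Lower Bound

Let $\mathcal N$ be the following null law. All hidden vectors are independent and uniform, and $Y$ is independent of them with $\mathbb P[Y=0]=\pi(0)$. This law does not depend on $z$. Take $n$ so large that $r\le\sqrt n$.

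**Lemma C.4.** *Let $\phi\equiv0$ with $|\phi|\le4$, and let $g$ be a function of one instance with $|g|\le1$. Put $\Xi(z)=\mathbb E[\phi(u)g(x)]$, where $u$ is uniform and $x$ is generated from $u$ and $z$. If at most $r$ entries in each row of $z$ are fixed and the others are uniform, then for $p\ge2$,*
$$\|\Xi\|_p\le4\cdot3^kp^{k/2}n^{-K/2}.$$

*Proof.* Change variables from $u_a$ to the observed signs $u_az_{a,j_a}$, and expand $\phi$ in monomials. This gives
$$\Xi(z)=\sum_{A\subseteq[k],\,|A|>K}\hat\phi(A)\,n^{-|A|}\sum_{(j_a)_{a\in A}}g_A(j)\prod_{a\in A}z_{a,j_a},$$
with $|\hat\phi(A)|\le4$ and $|g_A(j)|\le1$.

Split each inner sum according to the set $A'\subseteq A$ of rows where $j_a$ hits a fixed entry. The part for $A'$ has at most $n^{|A|-|A'|}$ distinct monomials in the free entries. Each has coefficient at most $4r^{|A'|}n^{-|A|}$ in absolute value. Since $r\le\sqrt n$, this part has $L^2$ norm at most $4n^{-|A|/2}$. There are at most $3^k$ pairs $(A',A)$, and $\Xi$ has degree at most $k$. Hypercontractivity completes the proof. ∎

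Fix a query, a value $l$, and a visiting order. We pass from $\mathcal P_l$ to uniform hidden vectors in $2r$ steps.

1. One position at a time, replace a draw from $S$ made after stopping by a draw from $U$. These draws do not affect the stopping time. Afterwards all $r$ vectors are i.i.d. from $U$, whatever $l$ is.
2. One position at a time, replace $U$ by the uniform law.

In each step, condition on the hidden vectors and indices at the other positions. These determine whether the process has already stopped. Also condition on the entries of $z$ that those positions use. The query becomes a fixed function of one instance, and the remaining entries of $z$ are still uniform. The conditional change in its mean is either zero or a function $\Xi$ from Lemma C.4, with $\phi=S-U$ or $\phi=U-1$.

By Jensen's and Minkowski's inequalities, the total change, averaged over $l\sim\pi$ and the order, has $L^p(z)$ norm at most $8r\,3^kp^{k/2}n^{-K/2}$. Take $p=n^{K/(2k)}$. This norm is then $O(rn^{-K/4})=o(d^{-C})$, because $K\ge5C\ell$.

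The error in Lemma C.3 is $e^{-\Omega(\log^2d)}=o(d^{-C})$. Markov's inequality therefore gives, for every fixed query $g$ and all large $d$,
$$\mathbb P_z\Big[\big|\mathbb E_{\mathcal D_z}g-\mathbb E_{\mathcal N}g\big|>d^{-C}\Big]\le e^{-p}.\tag{4}$$

Fix the learner's randomness and answer every query by its mean under $\mathcal N$. The resulting queries and output classifier do not depend on $z$. Choose $c<K/(2k\ell)$, small enough for the margin bound as well. Apply (4) to the at most $\exp(d^c)$ queries and to the error indicator of the output.

With probability $1-o(1)$, all these answers are valid for $\mathcal D_z$, and the error of the output is within $d^{-C}$ of its error under $\mathcal N$. Under $\mathcal N$ the label is independent of the bag, so that error is at least $\min\{\pi(0),1-\pi(0)\}=1/2-o(1)$. ∎
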